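\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\perm}{\operatorname{Perm}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Belief propagation freezing and the first zero of the permanent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the permanent of $P_T=(p_{ij}^{1/T})$, where $p$ is a non-negative $N\times N$ matrix with a unique heaviest perfect matching. Below a critical temperature $T_c$, found by Watanabe and Chertkov, Belief Propagation (BP) is frozen at this matching. Let $T_0$ be the lowest temperature at which some choice of complex phases for the entries makes the permanent vanish. It is also the temperature at which the expansion of the logarithm of the permanent about the matching stops converging absolutely. Classical results give $T_0\geq T_c$. Our main result is the converse bound $T_0\leq 7T_c$, for every $N$ and every such $p$. In matrix terms, if all complex matrices with given moduli have nonzero permanent, then all matrices with the seventh powers of these moduli are nonsingular. The best constant in place of $7$ is at least $1.145$, and we characterize the case $T_0=T_c<\infty$ by Pfaffian signings. As an application, for each fixed $\tau<1$ we obtain a deterministic fully polynomial approximation scheme for permanents of complex matrices whose moduli satisfy $T<\tau T_0$. For each fixed $\tau>1$ this problem is $\#P$-hard.
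\end{abstract}

\section{Introduction}

The permanent of a non-negative matrix is the partition function of weighted perfect matchings in a bipartite graph. A randomized algorithm approximates it to any relative accuracy in polynomial time \cite{JSV}. The deterministic guarantees are much weaker, and have only recently become subexponential in the size $N$ \cite{KLM}. If negative entries are allowed, even the sign of the permanent is $\#P$-hard to find \cite{Aar}. It is therefore useful to know where the permanent has a convergent expansion, and to be able to recognize this region.

Our point of departure is the analysis of Belief Propagation (BP) by Watanabe and Chertkov \cite{WC}. They showed that a non-integer BP solution for $P_T=(p_{ij}^{1/T})$ branches off the Maximum Likelihood (ML) matching at a temperature $T_c$, given by a determinantal equation. Above $T_c$ they summed the loop series for the ratio of the permanent to its BP estimate. This ratio is now known to lie between $1$ and $2^{N/2}$ \cite{Gur,AR}. The threshold, however, is defined through the approximation. We ask what it says about the permanent itself, and how far above $T_c$ an expansion about the ML matching can be continued.

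Such an expansion is limited by complex zeros. Camion and Hoffman \cite{CH} proved that all complex matrices with given moduli are nonsingular exactly when the moduli can be made strictly diagonally dominant by permuting and scaling. For $P_T$ this condition reads $T<T_c$. Dominant matrices also have nonzero permanent \cite{Bre,Bar}. Gibson \cite{Gib} concluded that moduli which force a nonzero determinant force a nonzero permanent, and gave a $3\times3$ counterexample to the converse. (See \cite{Eng} for generalized matrix functions.) Barvinok \cite{Bar} used dominance by a fixed factor to approximate the permanent in quasi-polynomial time. The time is polynomial for bounded degrees \cite{PR}, and Mann \cite{Man} has recently given fast algorithms for dominant matrices based on closed walks. These results leave open how much larger the zero-free region of the permanent can be. We know of no earlier converse to Gibson's theorem that is uniform in $N$.

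{\bf Our results.}
Assume that the ML matching is unique, and let $T_0$ be the lowest temperature at which a matrix with moduli $P_T$ has zero permanent.
(i) In section \ref{sec:threshold} we show that $T_0$ is the limit of absolute convergence of the low-temperature expansion. For the $3\times3$ homogeneous model of \cite{WC} we find $T_0/T_c=1.145\ldots$.
(ii) The main result, theorem \ref{thm:main} in section \ref{sec:main}, is
\[
T_c\leq T_0\leq 7\,T_c .
\]
The second inequality is new. It assumes nothing about the size, the degrees or the range of the entries. Thus a spectral radius computation locates the first zero of the permanent within a constant factor. We do not claim that $7$ is optimal.
(iii) Section \ref{sec:equal} determines when $T_0=T_c<\infty$. Equality holds for planar supports and fails for all positive matrices with $N\geq3$.
(iv) In section \ref{sec:alg} we use the main theorem to approximate complex permanents in deterministic polynomial time for $T<\tau T_0$, with any fixed $\tau<1$. A simple construction shows that the range $T<\tau T_c$, with any fixed $\tau>1$, is as hard as the unrestricted problem. Open questions are collected in section \ref{sec:path}.

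\section{Background (I): Cycles and the Critical Temperature}\label{sec:back}

For matrices, $|B|$, $B\circ B'$, $A^{\circ s}$ and inequalities are understood entry by entry, with $0^s=0$. The spectral radius is denoted by $\rho$. A non-negative matrix $p$ is \emph{non-degenerate} if it has a unique heaviest perfect matching and this matching has positive weight. We put $P_T=p^{\circ 1/T}$ for $0<T<\infty$.

Permutations and positive scalings of rows and columns do not affect the thresholds studied here. We may thus use the \emph{normal form}
\[
p=I+a,\qquad P_T=I+A_T,\qquad A_T=a^{\circ 1/T},
\]
in which $a$ has zero diagonal and the ML matching is the identity. Regard the positive entries of $a$ as the arcs of a digraph on $V=\{1,\ldots,N\}$. A \emph{cycle} is always simple and directed. Two cycles \emph{meet} if they share a vertex, and are \emph{disjoint} otherwise. For a complex matrix $B$ supported on the arcs and a walk $W$, let $B(W)$ be the product of the entries along $W$. For $D\subseteq V$, the cycle decomposition of permutations gives
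\begin{equation}\label{eq:cycles}
Z_D(B)\equiv\perm\big((I+B)|_D\big)=\sum_{\mathcal C}\prod_{C\in\mathcal C}B(C),
\qquad
\det\big((I-B)|_D\big)=\sum_{\mathcal C}\prod_{C\in\mathcal C}\big(-B(C)\big),
\end{equation}
where $\mathcal C$ runs over the families of disjoint cycles in $D$. We write $Z=Z_V$.

Non-degeneracy means that $a(C)<1$ for every cycle. The largest weight $h_i$ of a possibly empty walk starting at $i$ is then finite, and $a_{ij}h_j\leq h_i$. After a diagonal similarity we may therefore assume $a_{ij}\leq1$, so that $A_T$ is non-decreasing in $T$. Also, there is $\gamma<1$ such that every closed walk of length $n$ has weight at most $\gamma^n$. Taking traces of powers gives $\rho(a^{\circ s})\leq\gamma^{s-s'}\rho(a^{\circ s'})$ for $s>s'>0$. Hence there is $T_c\in(0,\infty]$ such that
\begin{equation}\label{eq:Tc}
\rho(A_T)<1\quad\Longleftrightarrow\quad T<T_c .
\end{equation}
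When finite, $T_c$ is the smallest root of $\det(I-A_T)=0$, which is the critical equation of \cite{WC} in normal form. The ML matching minimizes the Bethe free energy if $\rho(A_T)<1$, and does not if $\rho(A_T)>1$ \cite{WC,Von}. In particular, below $T_c$ the quantity $Z(A_T)$ is the ratio of the permanent to its BP estimate. Our proofs use only the definition (\ref{eq:Tc}).

\section{Threshold for the Appearance of Zeros}\label{sec:threshold}

Define, with $\inf\emptyset=\infty$,
\[
T_0=\inf\{T:\ \perm(M)=0\ \text{for some complex $M$ with } |M|=P_T\}.
\]
Call a non-negative matrix $A$ with zero diagonal \emph{zero-free} if $Z(B)\neq0$ for all complex $B$ with $|B|\leq A$. The next statement passes from prescribed moduli to bounded moduli. It is an instance of a standard fact about amoebas \cite{FPT}, and we include the short proof.

\begin{proposition}\label{prop:torus}
Let $P$ be non-negative, and suppose that $\perm(M)\neq0$ whenever $|M|=P$. Then $P$ is non-degenerate, and in its normal form $I+A$ the matrix $A$ is zero-free.
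\end{proposition}

\begin{proof}
The polynomial $f(z)=\perm(P\circ z)$ has one variable for each positive entry, is affine in each variable, and has no zero on the unit torus. We enlarge the circles to discs one at a time. Suppose that the current polynomial has no zero when the first $k$ variables lie in the closed unit disc and the others on the circle. Write it as $\alpha+\alpha'z_{k+1}$. Then $|\alpha|\neq|\alpha'|$ throughout the range of the remaining variables. This range is connected, so one of the two moduli is larger everywhere. Interchange $\alpha$ and $\alpha'$ if necessary, so that $|\alpha|>|\alpha'|$. The resulting polynomial has the required property for $k+1$.

Let $\sigma$ be the set of variables at which an interchange was made. The value of the final polynomial at the origin is nonzero, and it is the coefficient of $\prod_{e\in\sigma}z_e$ in $f$. Thus $\sigma$ is a perfect matching. Move it to the diagonal and scale the rows to obtain $I+A$. Setting $z_e=1$ on $\sigma$ shows that $A$ is zero-free. Taking $B$ supported on a single cycle gives $A(C)<1$, so $\sigma$ is the unique heaviest matching.
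\end{proof}

The set of $T$ for which $A_T$ is zero-free is open by compactness, and closed downwards by monotonicity. Therefore
\begin{equation}\label{eq:T0}
A_T\ \text{is zero-free}\quad\Longleftrightarrow\quad T<T_0,
\end{equation}
and the infimum defining $T_0$ is attained when finite.

This threshold has a meaning for the non-negative matrix itself: \emph{the Taylor series of $\ln Z(B)$ at $B=0$ converges absolutely at $B=A_T$ if and only if $T<T_0$.} Indeed, if $A_T$ is zero-free, then $\ln Z$ is holomorphic near the closed polydisc $|B|\leq A_T$. Conversely, absolute convergence represents $Z$ as an exponential on that polydisc.

We record one more consequence of zero-freeness. Set the entries of $B$ outside $D\times D$ to zero, and multiply its row $v\in D$ by $z$. Then $Z$ becomes $Z_{D\setminus v}+z(Z_D-Z_{D\setminus v})$, which cannot vanish for $|z|\leq1$. So, for zero-free $A$,
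\begin{equation}\label{eq:ratio}
Z_{D\setminus v}(B)\neq0,\qquad
\left|\frac{Z_D(B)}{Z_{D\setminus v}(B)}-1\right|<1
\qquad (|B|\leq A,\ v\in D\subseteq V).
\end{equation}

\begin{example}\label{ex:three}
Take the homogeneous model of \cite{WC} with $N=3$, which has diagonal entries $w>1$ and all other entries $1$. The arcs of $A_T$ have weight $w^{-1/T}$, so $T_c=\ln w/\ln2$. The matrix $P_{T_c}$ is exactly Gibson's counterexample \cite{Gib}. We claim that
\begin{equation}\label{eq:example}
\frac{T_0}{T_c}=\frac{\ln4}{\ln(3+r^2)}=1.145\ldots,
\qquad\text{where $r$ is the real root of } r^3+3r=2 .
\end{equation}

First consider the equation $1+3u^2+2tu^3=0$ with $-1\leq t\leq1$. In the variable $\zeta=1/u$ it reads $\zeta^3+3\zeta+2t=0$. This cubic has one real root $\xi$, with $|\xi|\leq r$, and two roots of modulus $(3+\xi^2)^{1/2}$. The least possible value of $|u|$ is thus $u_0=(3+r^2)^{-1/2}$, attained at $t=1$. A circulant $B$ with off-diagonal entries $b,c$ has $Z=1+3bc+b^3+c^3$. Taking $b=c$ shows that $a_0\equiv w^{-1/T_0}\leq u_0$.

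Conversely, take a zero of $Z$ whose six entries have modulus $a_0$. If $x_1,x_2,x_3$ are the weights of the $2$-cycles and $y$ is the weight of one $3$-cycle, then
\[
1+y+x_1+x_2+x_3+x_1x_2x_3/y=0 .
\]
By the Grace--Walsh--Szeg\H{o} theorem \cite{Wal}, a symmetric multi-affine polynomial with a zero in a product of equal discs has a zero on the diagonal of that product. Applying it to the $x_i$ gives a circulant zero with $b^3=y$ and $|c|\leq|b|=a_0$. If $|c|<a_0$, we could shrink $b$ slightly and follow the root $c$, contradicting (\ref{eq:T0}). So $|c|=a_0$. With $u^2=bc$ we have $b^3+c^3=2tu^3$ for some $t\in[-1,1]$. Hence $a_0=|u|\geq u_0$, which proves (\ref{eq:example}).
\end{example}

\section{Background (II): Loop Expansion in the Frozen Phase}\label{sec:loops}

An \emph{excursion} from $v$ in $D$ is a walk of positive length in $D$ that starts and ends at $v$ and does not visit $v$ in between. Follow a closed walk $W$ and erase each cycle as soon as it is completed. Let $n(W)$ be the number of erased cycles, including the last one. The expansion below is a form of the known correspondence between walks and heaps of cycles \cite{Vie}; see \cite{Man} for a version for the logarithm of the permanent. It contains the non-vanishing theorem of \cite{Bre,Bar}.

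\begin{proposition}\label{prop:walks}
If $\rho(|B|)<1$, then $Z_D(B)\neq0$ for every $D\subseteq V$. For $v\in D$,
\begin{equation}\label{eq:walks}
\frac{Z_D(B)}{Z_{D\setminus v}(B)}=1-\sum_W(-1)^{n(W)}B(W),
\qquad \sum_W|B(W)|<1,
\end{equation}
where $W$ runs over the excursions from $v$ in $D$.
\end{proposition}

\begin{proof}
The total absolute weight of the closed walks at $v$ in $D$ is finite, and equals $\sum_{m\geq0}(\sum_W|B(W)|)^m$. This gives the inequality. We prove the identity, and with it $Z_D\neq0$, by induction on $|D|$. From (\ref{eq:cycles}),
\[
\frac{Z_D}{Z_{D\setminus v}}
=1+\sum_{C=(v,u_1,\ldots,u_k)}B(C)\prod_{j=1}^k\frac{Z_{D_j\setminus u_j}}{Z_{D_j}},
\qquad D_j=D\setminus\{v,u_1,\ldots,u_{j-1}\},
\]
where the sum is over the cycles through $v$ in $D$. By induction and a geometric series, the $j$th factor is the sum of $(-1)^{n(U_j)}B(U_j)$ over the possibly empty closed walks $U_j$ at $u_j$ in $D_j$. Inserting these walks into $C$ gives an excursion $W$ with $n(W)=1+\sum_jn(U_j)$. Every excursion arises exactly once: $u_1$ is its second vertex, $U_1$ ends at its last visit to $u_1$, the next vertex is $u_2$, and so on.
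\end{proof}

\section{Critical Temperature as an Estimate of the First Zero}\label{sec:main}

\begin{theorem}\label{thm:main}
If $A$ is zero-free, then $\rho(A^{\circ7})<1$. Consequently, every non-degenerate non-negative matrix satisfies
\[
T_c\leq T_0\leq7\,T_c .
\]
\end{theorem}

If phases could make all cycles negative at once, (\ref{eq:cycles}) would turn the permanent into a determinant and there would be nothing to prove. In general they cannot, because cycles share arcs. In subsection \ref{sub:ineq} we derive two constraints that hold in spite of this. One limits cycles that are disjoint from each other, and the other limits cycles that overlap. In subsection \ref{sub:det} we combine them into a convergence criterion for the determinant.

Throughout the proof $A$ is zero-free, and $\lambda_C=A(C)\in(0,1)$.

\subsection{Inequalities for the cycle weights}\label{sub:ineq}

\begin{lemma}[Disjoint cycles]\label{lem:disjoint}
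Let $C_1,\ldots,C_m$ be pairwise disjoint cycles, each of which meets the cycle $C$ and differs from it. Then $\lambda_C\leq\prod_i(1-\lambda_{C_i})$.
\end{lemma}

\begin{proof}
Let $S$ be the set of arcs of $C$ that lie on no $C_i$. It is nonempty, since otherwise $C$ would be one of the $C_i$. On each $C_i$ choose $B$ with $|B|=A$ and $B(C_i)=-\lambda_{C_i}$. Put $B=zA$ on $S$ and $B=0$ elsewhere. Then $Z(B)$ is a polynomial in $z$ of degree at most $|S|$, with constant term $\prod_i(1-\lambda_{C_i})$.

Its coefficient of $z^{|S|}$ comes from the families of disjoint cycles that use all of $S$. Suppose that such a family covers a vertex $u$ of $C$. The arc of $C$ leaving $u$ either belongs to $S$, or belongs to some $C_i$ and is then the only arc leaving $u$ in the support of $B$. In both cases the family uses this arc. Going around $C$, we see that the family contains $C$. It contains nothing else, because every $C_i$ meets $C$. So the leading coefficient has modulus $\lambda_C$. All roots lie outside the unit disc, and the lemma follows by taking their product.
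\end{proof}

To handle overlapping cycles we need some notation. Fix a cycle $C=(u_0,u_1,\ldots,u_k)$ and put $v=u_0$. A \emph{chord} is a walk $\chi$ of positive length from $u_j$ to $u_i$, where $1\leq i,j\leq k$, that uses no arc of $C$ and whose interior vertices are distinct and outside $C$. It is \emph{forward} if $j<i$ and \emph{backward} if $i\leq j$. Let $\pi_i$ be the $A$-weight of the path $u_0,\ldots,u_i$, and define
\[
\omega_\chi=A(\chi)\,\pi_j/\pi_i .
\]
Let $W_\chi$ be the excursion that follows $C$ from $v$ to $u_j$, then $\chi$, and then $C$ from $u_i$ to $v$. Its weight is
\begin{equation}\label{eq:chord}
A(W_\chi)=\lambda_C\,\omega_\chi .
\end{equation}
Different chords give different excursions, all different from $C$. If $\chi$ is forward, then $W_\chi$ is a cycle. Let $\mathcal E$ consist of all cycles through $v$, together with the excursions $W_\chi$ for backward $\chi$.

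\begin{lemma}[Sum of squares]\label{lem:parseval}
We have $\sum_{W\in\mathcal E}A(W)^2<1$. In particular, $\sum_{C'\ni u}\lambda_{C'}^2<1$ for every vertex $u$.
\end{lemma}

\begin{proof}
By (\ref{eq:ratio}), $F=Z_V/Z_{V\setminus v}-1$ is holomorphic near the closed polydisc $|B|\leq A$, and $|F|<1$ on that polydisc. Write its Taylor series as $\sum_\alpha c_\alpha B^\alpha$. Parseval's identity on the torus $|B|=A$ gives $\sum_\alpha|c_\alpha|^2A^{2\alpha}<1$.

Formula (\ref{eq:walks}) holds near $B=0$. It shows that $c_\alpha$ is a signed count of the excursions from $v$ whose multiset of arcs is $\alpha$. It is therefore enough to check that each $W\in\mathcal E$ is the only excursion with its multiset of arcs. This is clear for a cycle. For a backward chord starting at $u_j$, the only vertex with two different outgoing arcs is $u_j$, and each of these arcs occurs once. At its first visit to $u_j$ the walk must take the chord, since otherwise it would reach $v$ without using it. This determines the walk.
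\end{proof}

Lemma \ref{lem:parseval} bounds the cycles through one vertex. Summing this bound over the vertices of $C$ would lose a factor of its length, which can be of order $N$. The chords allow us to avoid this loss.

\begin{lemma}[Overlapping cycles]\label{lem:overlap}
Let $\mathcal K(C)$ be the set of cycles $C'$ that meet $C$ and have $\lambda_{C'}\leq\lambda_C$, including $C$ itself. Then
\[
\sum_{C'\in\mathcal K(C)}\lambda_{C'}^6\leq\lambda_C .
\]
\end{lemma}

\begin{proof}
Put $x=\lambda_C$. We charge each term $\lambda_{C'}^6$ to an element of $\mathcal E$. A cycle through $v$ is charged to itself.

If $C'$ avoids $v$, cut it at its vertices on $C$. The pieces are some arcs of the path $u_1,\ldots,u_k$ and $n\geq1$ chords $\chi_1,\ldots,\chi_n$. The factors $\pi_j/\pi_i$ of all the pieces cancel around $C'$, so
\[
\lambda_{C'}=\omega_{\chi_1}\cdots\omega_{\chi_n}.
\]
Choose a chord $\chi$ of $C'$ with the largest $\omega_\chi$, and charge $C'$ to $W_\chi$. If $n=1$, then $\chi$ is backward, it determines $C'$, and $\lambda_{C'}=\omega_\chi$. If $n\geq2$, then $\omega_\chi\geq\lambda_{C'}^{1/n}\geq\lambda_{C'}^{1/2}$.

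All cycles containing a given chord $\chi$ pass through its initial vertex. By lemma \ref{lem:parseval}, their squared weights sum to less than $1$. The cycles with $n\geq2$ therefore contribute at most
\begin{equation}\label{eq:multi}
\min(x,\omega_\chi^2)^4
\end{equation}
to the charge of $W_\chi$. By (\ref{eq:chord}), this is at most $x^3\omega_\chi^2=xA(W_\chi)^2$.

We claim that every $W\in\mathcal E\setminus\{C\}$ receives at most $(x+x^4)A(W)^2$. There are three cases.
\begin{itemize}
\item $W$ is a cycle. Its own term, if present, is at most $x^4A(W)^2$. It equals $W_\chi$ for at most one chord, which is forward and brings at most $xA(W)^2$.
\item $W=W_\chi$ with $\chi$ backward, and no cycle with $n=1$ is charged to it. Then it receives at most $xA(W)^2$.
\item $W=W_\chi$ with $\chi$ backward, and the cycle with $n=1$ is charged to it. That cycle lies in $\mathcal K(C)$, so $\omega_\chi\leq x$. By (\ref{eq:multi}) the charge is at most $\omega_\chi^6+\omega_\chi^8\leq(x^2+x^4)A(W)^2$.
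\end{itemize}
This proves the claim. The cycle $C$ receives only $x^6$. By lemma \ref{lem:parseval}, the other elements of $\mathcal E$ have total squared weight at most $1-x^2$. Hence the whole sum is at most
\[
x^6+(x+x^4)(1-x^2)=x-x^3+x^4\leq x. \qedhere
\]
\end{proof}

\subsection{From the cycle inequalities to the determinant}\label{sub:det}

\begin{proof}[Proof of theorem \ref{thm:main}]
Write $C'\sim C$ if $C'$ meets $C$ and $C'\neq C$. Fix $C$ and scan the cycles $C'\sim C$ in order of decreasing weight. Keep a cycle if it is disjoint from all those kept before it. Let $C_1,\ldots,C_m$ be the cycles kept. Every $C'\sim C$ then belongs to some $\mathcal K(C_i)$. Lemmas \ref{lem:overlap} and \ref{lem:disjoint} give
\begin{equation}\label{eq:LLL}
\prod_{C'\sim C}(1-\lambda_{C'}^6)
\geq\prod_{i=1}^m\Big(1-\sum_{C'\in\mathcal K(C_i)}\lambda_{C'}^6\Big)
\geq\prod_{i=1}^m(1-\lambda_{C_i})\geq\lambda_C .
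\end{equation}
After multiplication by $\lambda_C^6$, this is Dobrushin's condition, or that of the Lov\'asz local lemma, for the activities $\lambda_C^7$. We repeat the usual induction \cite{SS}.

Fix $t\in[0,1]$ and put $q_C=t^{|C|}\lambda_C^7$. For a set $\mathcal S$ of cycles, let $\Xi(\mathcal S)$ be the sum of $\prod_{C\in\mathcal C}(-q_C)$ over the disjoint families $\mathcal C\subseteq\mathcal S$. Thus $\Xi(\emptyset)=1$. We show by induction on $|\mathcal S|$ that
\[
\Xi(\mathcal S)\geq(1-\lambda_C^6)\,\Xi(\mathcal S\setminus\{C\})>0\qquad(C\in\mathcal S).
\]
Let $\mathcal S'$ consist of the members of $\mathcal S$ disjoint from $C$. Removing the other members of $\mathcal S\setminus\{C\}$ one at a time, we obtain $\Xi(\mathcal S\setminus\{C\})\geq\lambda_C\,\Xi(\mathcal S')>0$ from the induction hypothesis and (\ref{eq:LLL}). The claim now follows from the identity $\Xi(\mathcal S)=\Xi(\mathcal S\setminus\{C\})-q_C\,\Xi(\mathcal S')$.

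Take $\mathcal S$ to be the set of all cycles. By (\ref{eq:cycles}), $\det(I-tA^{\circ7})>0$ for all $t\in[0,1]$. The spectral radius of a non-negative matrix is an eigenvalue, so $\rho(A^{\circ7})<1$.

Finally, proposition \ref{prop:walks} gives $T_c\leq T_0$. If $T<T_0$, then $A_T$ is zero-free, so $\rho(A_{T/7})<1$ and $T<7T_c$.
\end{proof}

The first consequence is a converse to Gibson's theorem, and needs no assumption of non-degeneracy.

\begin{corollary}\label{cor:CH}
Let $P$ be any non-negative square matrix. If $\perm(M)\neq0$ for all complex $M$ with $|M|=P$, then $\det M\neq0$ for all complex $M$ with $|M|=P^{\circ7}$. The statement is false if $7$ is replaced by a positive exponent below $1.145$.
\end{corollary}

\begin{proof}
Apply proposition \ref{prop:torus} and theorem \ref{thm:main}, and use $\rho(B)\leq\rho(|B|)$. For an exponent $\kappa<1.145$, take $P=P_{\kappa T_c}$ in example \ref{ex:three}. It satisfies the hypothesis, while $\det(I-A_{T_c})=0$.
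\end{proof}

For almost every matrix with a given support, the phases are supplied by the temperature alone. The theorem then locates the rightmost zeros of the partition function in the complex plane of $s=1/T$.

\begin{corollary}\label{cor:Fisher}
Let $p$ be non-degenerate with $T_c<\infty$, and not necessarily in normal form. Suppose that the logarithms of its positive entries are linearly independent over $\mathbb Q$. Then
\[
\sup\{\re s:\ \perm(p^{\circ s})=0\}=\frac1{T_0}\in\Big[\frac1{7T_c},\frac1{T_c}\Big].
\]
\end{corollary}

\begin{proof}
There is no zero with $\re s>1/T_0$, by the definition of $T_0$. Choose phases $\theta$ such that $g(s)=\perm(\theta\circ p^{\circ s})$ vanishes at $1/T_0$. The function $g$ is not identically zero, since the ML term dominates as $s\to+\infty$. Kronecker's theorem provides real numbers $t_n$ with $p_{ij}^{\mathrm it_n}\to\theta_{ij}$ on the support. Then $\perm(p^{\circ(s+\mathrm it_n)})\to g(s)$ locally uniformly. By Hurwitz's theorem there are zeros whose real parts tend to $1/T_0$.
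\end{proof}

\begin{remark}
The loop formula of \cite{WC} extends to non-bipartite graphs, but theorem \ref{thm:main} does not, with any constant. Join two triangles by a bridge of weight $w^{1/T}$, where $w>1$, and give the other edges weight $1$. There is exactly one perfect matching, so no choice of phases produces a zero. The admissible beliefs $\beta_e$ are $1-\epsilon$ on the bridge, $\epsilon/2$ on the four adjacent edges, and $1-\epsilon/2$ on the other two. Their Bethe entropy is
\[
\sum_e\big[(1-\beta_e)\ln(1-\beta_e)-\beta_e\ln\beta_e\big]=\epsilon\ln2+O(\epsilon^2),
\]
and their energy exceeds that of the matching by $\epsilon\ln w$. So the matching ceases to minimize the Bethe free energy once $T>\ln w/\ln2$.
\end{remark}

\section{Exactness of the BP Threshold and Pfaffian Signings}\label{sec:equal}

Call a digraph \emph{Pfaffian} if its arcs can be given signs $s_{ij}=\pm1$ so that every cycle is negative. By (\ref{eq:cycles}), this says that $\det(I-s\circ B)=\perm(I+B)$ identically in $B$.

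\begin{theorem}\label{thm:equal}
Let $p$ be non-degenerate with $T_c<\infty$. Then $T_0=T_c$ if and only if some strongly connected component $H$ with $\rho(A_{T_c}|_H)=1$ is Pfaffian.
\end{theorem}

\begin{proof}
Put $A=A_{T_c}$, and note that $Z$ is the product of the $Z_H$ over the strongly connected components. If a component as in the statement has a Pfaffian signing $s$, then $Z_H(s\circ A)=\det((I-A)|_H)=0$. Hence $T_0=T_c$.

Conversely, let $T_0=T_c$. Then $Z_H(B)=0$ for some component $H$ and some $B$ with $|B|=A$. Proposition \ref{prop:walks} forces $\rho(A|_H)=1$. Fix $v\in H$. By the Perron--Frobenius theorem $\rho(A|_{H\setminus v})<1$, so $Z_{H\setminus v}(B)\neq0$. Apply (\ref{eq:walks}) to $tB$ and let $t\uparrow1$. For the excursions from $v$ in $H$ we obtain
\[
\sum_W|B(W)|\leq1,\qquad \sum_W(-1)^{n(W)}B(W)=1 .
\]
Every term of the second sum must be positive. As $v$ was arbitrary, $B(C)<0$ for every cycle of $H$.

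It remains to make the phases $\theta_{ij}=B_{ij}/A_{ij}$ real. Every closed walk in $H$ has phase $\pm1$. Choose a walk $Q_i$ from $v$ to each $i\in H$, and put $s_{ij}=\theta(Q_i)\theta_{ij}/\theta(Q_j)$. Appending the same walk from $j$ to $v$ in the numerator and the denominator shows that $s_{ij}=\pm1$. Since $s$ and $\theta$ agree on cycles, $H$ is Pfaffian.
\end{proof}

If the bipartite support of $p$ is planar, Kasteleyn's theorem \cite{Kas} gives a signing that converts the permanent into a determinant. BP then finds $T_0$ exactly. If $p$ is positive and $N\geq3$, then $T_c<T_0$. Indeed, on any three vertices the signs of the three $2$-cycles have the same product as those of the two $3$-cycles, so all five cannot be negative.

\section{Approximating the Permanent up to the First Zero}\label{sec:alg}

Let $M$ be a matrix whose entries have rational real and imaginary parts. We regard $p=|M|$ as a model at temperature $T=1$, so that $T<\tau T_0$ reads $\tau T_0(|M|)>1$. Following Barvinok \cite{Bar}, we use the absence of zeros to control a truncated expansion. We truncate by the weight of a walk rather than its length, using Riesz means \cite{HR}. Theorem \ref{thm:main} guarantees that only polynomially many walks remain.

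\begin{theorem}\label{thm:alg}
Fix $0<\tau<1$. There is a deterministic algorithm with the following property. Given $\delta\in(0,1)$ and $M$ such that $|M|$ is non-degenerate and $\tau T_0(|M|)>1$, it returns $\widehat Z$ with $|\widehat Z-\perm(M)|\leq\delta|\perm(M)|$. Its running time is polynomial in the input length and $1/\delta$.
\end{theorem}

\begin{proof}
Find the heaviest matching of $|M|$ and reduce to $M=I+B$, where $B=\theta\circ|B|$ has zero diagonal. The permanent is the product of the ratios $Z_D/Z_{D\setminus v}$ with $D=\{1,\ldots,v\}$, for $v=1,\ldots,N$. It suffices to find each ratio with relative error $\delta/(2N)$. Fix $v$ and put
\[
R(s)=\frac{Z_D(\theta\circ|B|^{\circ s})}{Z_{D\setminus v}(\theta\circ|B|^{\circ s})}.
\]
By (\ref{eq:T0}) and (\ref{eq:ratio}), $R$ is holomorphic in $\re s>\tau$ and satisfies $|R-1|<1$ there. By theorem \ref{thm:main}, $\rho(|B|^{\circ7})<1$. Hence the expansion (\ref{eq:walks}) of $R(s)$ converges absolutely on the line $\re s=7$, and
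\begin{equation}\label{eq:count}
\sum_W|B(W)|^7<1 .
\end{equation}
Here and below $W$ runs over the excursions from $v$ in $D$. For a rational $\eta\in(0,1)$, our estimate of $R(1)$ is
\[
\widehat R=(1-\eta^2)^3-\sum_{W:\,|B(W)|>\eta}(-1)^{n(W)}B(W)\Big(1-\frac{\eta^2}{|B(W)|^2}\Big)^3 .
\]

\emph{Accuracy.} Let $K(z)=48/[z(z+2)(z+4)(z+6)]$. By residues, $(2\pi\mathrm i)^{-1}\int_{\re z=6}y^zK(z)\,dz$ equals $(1-y^{-2})^3$ for $y>1$ and $0$ for $0<y\leq1$. Termwise integration gives
\[
\widehat R=\frac1{2\pi\mathrm i}\int_{\re z=6}R(1+z)\,\eta^{-z}K(z)\,dz .
\]
Put $\epsilon=(1-\tau)/2$. Since $R$ is bounded, we may move the line of integration to $\re z=-\epsilon$. The only pole crossed is $z=0$, with residue $R(1)$.

The function $R$ maps the half-plane $\re s>\tau$ into the right half-plane. By the Schwarz--Pick lemma it does not increase hyperbolic distances. In the right half-plane, $\ln|\zeta|$ is $1$-Lipschitz for the hyperbolic metric $|d\zeta|/\re\zeta$. Let $d$ be the hyperbolic distance from $1$ to $1+z$ in $\re s>\tau$. On the new line we obtain
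\[
\frac{|R(1+z)|}{|R(1)|}\leq e^d\leq2\cosh d=2+\frac{|z|^2}{2\epsilon^2}.
\]
As $K(z)=O(|z|^{-4})$, it follows that $|\widehat R-R(1)|\leq c_\tau\eta^\epsilon|R(1)|$, where $c_\tau$ depends only on $\tau$. We can therefore take $1/\eta=O_\tau((N/\delta)^{1/\epsilon})$.

\emph{Running time.} By (\ref{eq:count}), fewer than $\eta^{-7}$ excursions have $|B(W)|>\eta$. Erasing the cycles of such an excursion one at a time exhibits $n(W)$ different excursions, each at least as heavy as $W$. Thus $n(W)<\eta^{-7}$, and $W$ has length at most $N\eta^{-7}$. We list these excursions by depth-first search, keeping a prefix only if its heaviest completion has weight above $\eta$. Heaviest completions are found by the Bellman--Ford algorithm, since all cycles have absolute weight below $1$. Every prefix kept belongs to a listed excursion, so the search takes polynomially many steps. All comparisons can be made between squared moduli. The whole computation is thus in exact rational arithmetic on numbers of polynomial length.
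\end{proof}

Theorem \ref{thm:alg} needs neither bounded degrees nor diagonal dominance, and it applies above $T_c$ whenever $\tau T_0>T_c$. It does not contain the results of \cite{Bar,Man}, because for matrices of unbounded degree that are dominant by a fixed factor, $T/T_0$ may tend to $1$ as $N$ grows. The familiar device of splitting an arc into parallel paths shows that $\tau$ cannot be taken above $1$.

\begin{proposition}\label{prop:hard}
Fix $\tau>1$. From any $M$ whose support contains a perfect matching, one can compute in polynomial time a number $c\neq0$ and a matrix $M'$ such that $\perm(M)=c\perm(M')$, the matrix $|M'|$ is non-degenerate, and $\tau T_c(|M'|)>1$. If $M$ is real or non-negative, so is $M'$.
\end{proposition}

\begin{proof}
Move any perfect matching to the diagonal and scale the rows to obtain $I+B$. This fixes $c$. Replace each arc $(i,j)$ by an acyclic network on new vertices, consisting of an initial arc of weight $2^{-m}B_{ij}$, then $m$ consecutive pairs of parallel two-arc paths, and then a final arc into $j$. All arcs except the initial one have weight $1$. Let $B'$ be the new arc matrix and put $M'=I+B'$.

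The network has $2^m$ paths from $i$ to $j$, of total weight $B_{ij}$, and a family of disjoint cycles uses at most one of them. So the permanent is unchanged. All these paths have length $2m+2$, and comparing closed walks gives
\[
\rho(|B'|^{\circ\tau})^{2m+2}=2^{-m(\tau-1)}\rho(|B|^{\circ\tau}).
\]
The right side is below $1$ for some $m=O_\tau(\ln(2+N\max_{i,j}|B_{ij}|))$. Then every cycle of $|B'|$ has weight below $1$, and $1/\tau<T_c(|M'|)$.
\end{proof}

An approximation with relative error $1/2$ determines the sign of a real permanent, and computing this sign for integer matrices is $\#P$-hard under Turing reductions \cite{Aar}. So for every fixed $\tau>1$, approximation is $\#P$-hard on real matrices with $T<\tau T_c$, and hence on those with $T<\tau T_0$. For non-negative matrices, a deterministic fully polynomial scheme in either range would give one for all non-negative permanents, a problem recorded as open in \cite{KLM}.

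\section{Path Forward}\label{sec:path}

Three questions remain.
(1) What is the supremum of $T_0/T_c$? We have placed it between $1.145$ and $7$, and we know of no matrix that exceeds example \ref{ex:three}.
(2) Do real signs suffice? That is, can one always choose signs at a constant multiple of $T_c$ so that the permanent and its ML term have opposite signs? The difficulty is lemma \ref{lem:parseval}, which averages over complex phases.
(3) On non-bipartite graphs BP does not locate the first zero. Is there another efficiently computable threshold, perhaps one that accounts for the odd-set constraints, that does so within a constant factor?

\end{document}
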